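# Entropy Rate from Loops: The Memory–Sample Tradeoff for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the entropy rate of a Markov chain usually keep a table of transition counts. We determine, up to logarithmic factors, how long a single sample path must be when the estimator may keep only $m$ bits. For chains with $S$ states and mixing time $\tau$, reversible or not, and any $m$ above a constant number of words, accuracy $\varepsilon$ takes
$$\widetilde\Theta\left(\frac{S^2}{m\varepsilon^2}+\frac{S^2}{\varepsilon}+\frac{\tau}{\varepsilon^2}\right)$$
steps. The estimator counts loops at a state until a recorded transition recurs. The lower bound rests on a new result for independent samples: with $m$ bits, estimating the entropy of a distribution on $k$ symbols takes $\widetilde\Omega(k/(m\varepsilon^2))$ samples. We also settle the conjecture of Aliakbarpour, McGregor, Nelson and Waingarten that $k/\varepsilon^2$ is the constant-space sample complexity up to $\mathrm{polylog}(1/\varepsilon)$ factors. It holds if and only if $\log k$ is at most polylogarithmic in $1/\varepsilon$.

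## 1 Introduction

The entropy rate of a source is the smallest long-run logarithmic loss that a predictor can attain on it. It is therefore the benchmark for sequence models, and one would like to estimate it without fitting a model. We study this problem for a Markov chain that is observed once, as a stream.

For reversible chains that mix neither too slowly nor almost instantly, Han et al. (2018) showed that constant accuracy takes $\Theta(S^2/\log S)$ steps. Their estimator works from the table of transition counts, which has $S^2$ entries.

The cost of giving up such a table has been open even for independent samples on $k$ symbols. With unlimited memory, $\Theta(k/(\varepsilon\log k)+\log^2k/\varepsilon^2)$ samples are needed. With a constant number of words, Acharya et al. (2019) achieved $(k/\varepsilon^3)\,\mathrm{polylog}(1/\varepsilon)$. Aliakbarpour et al. (2022) improved this to $(k/\varepsilon^2)\,\mathrm{polylog}(1/\varepsilon)$ and conjectured that their bound is optimal up to $\mathrm{polylog}(1/\varepsilon)$ factors. To our knowledge, no lower bound of order $k/\varepsilon^2$ was known, even up to logarithms in $k$.

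We start from the loop estimator of Dai and Walter (2021). They cut a path at the visits to one state and express the value of that state through the resulting independent loops, which allows estimation in constant space. Loops can do the same for the entropy rate. The number of loops before a transition recurs is geometric, and a harmonic sum turns it into an unbiased estimate of the negative log-probability of that transition. In the other direction, any distribution on $\Theta(S^2)$ symbols can be planted as the law of a loop, so lower bounds transfer from independent samples to chains.

After the definitions (Section 3), we express the entropy rate over loops (Theorem 4.1) and analyze the resulting estimator (Theorem 4.3). We then refine it for independent samples (Theorem 4.4) and prove the memory lower bound (Theorem 4.6). These results give the tradeoff for chains (Theorem 4.7) and decide the conjecture (Corollary 4.8).

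The paper makes two contributions:

- We characterize the memory–sample tradeoff for the entropy rate in all four parameters $S,\tau,\varepsilon,m$, up to logarithmic factors. In particular, $\widetilde O(1/\varepsilon)$ bits are as good as the full table, up to such factors.
- For independent samples, we prove the conjectured $k/\varepsilon^2$ barrier up to powers of $\log(k/\varepsilon)$. We also improve the best upper bound, by enough to show that some loss in $\log k$ is unavoidable.

All proofs are in Appendix A.

## 2 Related works

Without memory limits, entropy estimation from independent samples was resolved by Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). Kamath and Verdú (2016) and Han et al. (2018) treat reversible chains. Our bounds allow non-reversible chains and arbitrarily slow mixing, but they do not recover the sharp logarithm of Han et al. Berg, Ordentlich and Shayevitz (2024) survey inference with limited memory, including the regime of unlimited samples. Combes and Touati (2019) estimate a different functional of a chain, its spectral gap, in small space.

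Estimating entropy from recurrence times goes back to Wyner and Ziv (1989), Maurer (1992) and Ornstein and Weiss (1993). The harmonic sum that removes the bias for a geometric waiting time is known (Coron 1999; Montgomery-Smith and Schürmann 2014), as is the associated series for entropy (Zhang 2012). Our allocation of effort across scales is multilevel Monte Carlo (Giles 2008). It plays the role of the bucketing in the two constant-space papers above. What we add is the analysis for chains: counting loops instead of steps makes the mixing time an additive cost, and lets overlapping measurements share one path.

Crouch et al. (2016) and Diakonikolas et al. (2019) prove memory–sample lower bounds for collision estimation and uniformity testing. Uniformity testing cannot give our result, because an entropy deficit of $\varepsilon$ from the uniform distribution can be detected with $O(k/\varepsilon)$ samples by hashing to one bit. We must compare two distributions that are both far from uniform.

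Our hard instances have the paired form of Paninski (2008). Aliakbarpour et al. suggested a related family, varying the fraction of biased pairs where we vary the size of the bias. One half of our argument uses step-by-step information accounting, as in Diakonikolas et al. The other half uses two ideas of Hadar et al. (2019): shifting a correlation to zero by shared randomness, and an interactive data processing inequality (see also Liu, Cuff and Verdú 2017). The new ingredient is an intermediate process, regenerated in blocks, to which both halves apply.

## 3 Preliminaries

### 3.1 Sources and entropy rate

A *source* has at most $S$ states and an alphabet of $k\ge2$ symbols. In state $X_t$ it emits $A_t\sim P(\cdot\mid X_t)$ and moves to $X_{t+1}=f(X_t,A_t)$. We observe the pairs $(X_t,A_t)$ and write $\mathcal F_t$ for the history through time $t$. Two cases matter to us:

- A Markov chain is a source with $k=S$ and $A_t=X_{t+1}$.
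- Independent samples are a source with $S=1$.

**Assumption 3.1 (Mixing).** The state chain is irreducible, with stationary law $\pi$. From every starting state, its law after $\tau$ steps is within $1/4$ of $\pi$ in total variation.

The distance after $j\tau$ steps is then at most $2^{-j}$ (Levin and Peres 2017, Section 4.5). For independent samples we take $\tau=0$. Logarithms are natural unless a base is shown. The *entropy rate* is
$$h:=\sum_{x,a}\pi(x)P(a\mid x)\log\frac1{P(a\mid x)}.$$

### 3.2 Problem statement

We are given $S,k,\tau$ and $\varepsilon\le1/2$. From $T$ steps with an arbitrary starting state, we must output a number within $\varepsilon$ of $h$ with probability at least $2/3$.

**Definition 3.1 ($m$-bit estimator).** An $m$-bit estimator keeps a memory state $M_t$ with at most $2^m$ possible values. The state $M_t$ is a function of $M_{t-1}$, the new observation, the time $t$ and an independent random string $\omega$. The output is a function of $M_T$ and $\omega$.

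Our lower bounds hold in this model, where the clock and the randomness are free. Our algorithms store their own counters and seeds. A *word* has $\Theta(\log(Sk(\tau+1)/\varepsilon))$ bits, and tildes hide powers of the word length.

### 3.3 Loops and probes

A *loop* at $x$ is the part of the path between consecutive visits to $x$. One can generate the source by assigning each state $x$ its own i.i.d. sequence with law $P(\cdot\mid x)$ and reading one entry per visit. By irreducibility, every entry is eventually read. Hence, after any stopping time, the symbols emitted at the different states form independent i.i.d. sequences.

**Definition 3.2 (Probe).** A probe launched at time $t$ records $(x,a)=(X_t,A_t)$. Let $t_1<t_2<\cdots$ be the later visits to $x$. The *loop count* of the probe is $G:=\min\{j:A_{t_j}=a\}$.

Put $L:=\lceil\log_2k\rceil$. Split the positive integers into the bands $J_\ell:=[2^\ell,2^{\ell+1})$ for $0\le\ell<L$, and $J_L:=[2^L,\infty)$.

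**Definition 3.3 (Score and duration).** The level-$\ell$ *score* of a probe is
$$Z_\ell:=\sum_{j\in J_\ell}\frac{\mathbf 1[G>j]}{j}.$$
The probe *finishes* at the return numbered $\min\{G,2^{\ell+1}-1\}$ if $\ell<L$, and at the return numbered $G$ if $\ell=L$. Its *duration* $R_\ell$ is the number of steps from launch to finish.

The score is known when the probe finishes. Until then, the probe occupies $O(1)$ words.

## 4 Main results

### 4.1 Entropy rate over loops

**Theorem 4.1 (Loop representation).** For a probe launched from $X_t\sim\pi$,
$$h=\sum_{j\ge1}\frac{\mathbb P[G>j]}{j}=\sum_{\ell=0}^L\mathbb E Z_\ell,\qquad \mathbb E R_\ell\le c_\ell:=2^{\ell+1}S.$$
Moreover, $\mathbb E[e^{Z_\ell}\mid X_t=x]\le4$ for every state $x$.

No hitting or mixing time appears here, because a state with long loops is rarely the place where a probe starts. To use more memory, we run several probes at once. Their overlap does not increase the variance.

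**Lemma 4.2 (Overlapping probes).** Let $Z,Z'$ be the scores of probes launched at stopping times $\sigma<\sigma'$. Then $\mathrm{Cov}(Z,Z'\mid\mathcal F_{\sigma'})\le0$.

### 4.2 Probe estimator

For level $\ell$, set
$$\varepsilon_\ell:=\frac{\varepsilon}{500(1+|L-\ell|)^2},\qquad \delta_\ell:=\frac{\varepsilon_\ell}{\log(1/\varepsilon_\ell)},$$
$$n_\ell:=\lceil\varepsilon_\ell^{-2}\rceil,\qquad B_\ell:=\lceil c_\ell/\delta_\ell\rceil,\qquad w_\ell:=1+\tau\lceil\log_2(1/\delta_\ell)\rceil.$$

> **Algorithm 1: Probe estimator with $W$ slots**
>
> For $\ell=0,\dots,L$ in turn:
>
> 1. Make a decision every $w_\ell$ steps, after processing the current observation. If fewer than $W$ probes are active and fewer than $n_\ell$ have been launched, schedule a launch $w_\ell$ steps later.
> 2. When a probe finishes, add its score, computed to accuracy $\varepsilon_\ell$, to a running sum.
> 3. Discard any probe that is unfinished after $B_\ell$ steps.
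> 4. When all $n_\ell$ probes have ended, add the sum divided by $n_\ell$ to the estimate.
>
> Return the estimate.

### 4.3 Rates of convergence

**Theorem 4.3 (Upper bound).** Under Assumption 3.1, Algorithm 1 uses $O(W)$ words. With probability at least $2/3$, it returns an $\varepsilon$-accurate estimate within
$$O\left(\frac{Sk}{W\varepsilon^2}+\frac{Sk\log(1/\varepsilon)}{\varepsilon}+\frac{(1+\tau\log(k/\varepsilon))L^5}{\varepsilon^2}\right)$$
steps.

For independent samples and $W=1$, this is $O(k/\varepsilon^2)$, which removes the logarithms from the bound of Aliakbarpour et al. We can do better by using each bit of a word to watch a different symbol.

**Theorem 4.4 (One bit per symbol).** For independent samples, there is an estimator that uses $O(1)$ words and
$$O\left(\frac{k\log^5(2L)}{\varepsilon^2L}+\frac k\varepsilon\right)$$
samples.

### 4.4 Lower bounds

Each sample in our hard instance is an index $i$ together with a sign that is biased toward a hidden sign $z_i$. Estimating the entropy requires telling bias $\theta$ from bias $(1-\gamma)\theta$.

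We place a third process between these two. It uses bias $\theta$, but every $\lfloor k/2\rfloor$ steps it switches to a fresh noisy copy of $z$. Given $z$, each of its samples has the same law as under the weaker bias. Averaged over $z$, each of its blocks has the same law as under the stronger bias. We show that bounded memory turns each of these equalities into a divergence of $O(\gamma^2m)$ per block.

The second comparison needs the following version of an inequality of Hadar et al. (2019), which we prove for completeness.

**Lemma 4.5 (Two messages).** Let $z$ be uniform on $\{\pm1\}^r$ and jointly distributed with $M$. Let $s_i=z_i\xi_i$, where the signs $\xi_i$ are independent of each other and of $(z,M)$, and $0\le\mathbb E\xi_i\le\gamma\le1/4$. Suppose that $M$ and $M'=F(M,s)$ each take at most $2^m$ values. Let $Q(\cdot\mid M)$ be the law of $F(M,s')$ for an independent uniform $s'$. Then
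$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(M'\mid z,M)\,\big\|\,Q(\cdot\mid M)\big)\le4\gamma^2m.$$

Below, $\varepsilon_0>0$ is a small absolute constant and $C$ is a large one.

**Theorem 4.6 (Memory lower bound).** Let $k\ge2$, $m\ge1$ and $\varepsilon\le4\varepsilon_0$. Every $m$-bit estimator of the entropy of a distribution on $k$ symbols needs
$$T=\Omega\left(\frac{k}{m\varepsilon^2\log^4(k/\varepsilon)}\right)$$
independent samples.

**Theorem 4.7 (Tradeoff for Markov chains).** Let $S\ge5$, $\tau\ge10$, $\varepsilon\le\varepsilon_0$ and $m\ge C\log(S\tau/\varepsilon)$. Over Markov chains with at most $S$ states that satisfy Assumption 3.1, the shortest path length that suffices for an $m$-bit estimator is
$$\widetilde\Theta\left(\frac{S^2}{m\varepsilon^2}+\frac{S^2}{\varepsilon}+\frac{\tau}{\varepsilon^2}\right).$$

**Corollary 4.8 (The constant-space conjecture).** Let $T^*(k,\varepsilon)$ be the sample complexity for independent samples with $C$ words. Along any sequence of pairs $(k,\varepsilon)$ with $\varepsilon\to0$,
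$$T^*(k,\varepsilon)\ge\frac{k}{\varepsilon^2\log^{O(1)}(1/\varepsilon)}\quad\text{if and only if}\quad\log k\le\log^{O(1)}(1/\varepsilon).$$

In particular, the conjecture is true whenever $k$ is at most polynomial, or quasi-polynomial, in $1/\varepsilon$.

## 5 Discussions

The three terms of Theorem 4.7 have separate causes. The term $\tau/\varepsilon^2$ pays for learning how the chain divides its time. The term $S^2/\varepsilon$ pays for seeing the rare transitions. The term $S^2/(m\varepsilon^2)$ arises because about $1/\varepsilon^2$ transitions must each be remembered for about $S^2$ steps. The lower bound shows that, up to logarithms, no encoding of the past avoids this last cost.

Some questions remain. The logarithmic factors in our upper and lower bounds do not match. The estimator needs an upper bound on the mixing time. Finally, the chains in our memory lower bound are not reversible, so the tradeoff within the reversible class is not determined here.

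## A Detailed proofs

### A.1 Proof of Theorem 4.1

Given the recorded pair $(x,a)$, the count $G$ is geometric with parameter $p=P(a\mid x)$. Therefore
$$\sum_{j\ge1}\frac{\mathbb P[G>j\mid x,a]}{j}=\sum_{j\ge1}\frac{(1-p)^j}{j}=\log\frac1p.$$
Averaging over $(x,a)$ gives the identity.

By Kac's formula, a loop at $x$ has mean length $1/\pi(x)$. For $\ell<L$, the probe lasts at most $2^{\ell+1}$ loops, so
$$\mathbb ER_\ell\le\sum_x\pi(x)\,\frac{2^{\ell+1}}{\pi(x)}\le c_\ell.$$
For $\ell=L$, the duration is a return time of the chain $(X_t,A_t)$. This chain is irreducible on the pairs of positive probability and has stationary law $\pi(x)P(a\mid x)$. Kac's formula shows that $\mathbb ER_L$ equals the number of such pairs, which is at most $Sk\le c_L$.

For $\ell<L$ we have $Z_\ell\le1$. At the top level, $Z_L=0$ if $G\le2^L$, and $Z_L\le1+\log(G/k)$ otherwise. Thus $e^{Z_L}\le1+eG/k$. Since $\mathbb E[G\mid X_t=x]$ is the number of symbols that $x$ can emit, the exponential moment is at most $1+e<4$. ∎

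### A.2 Proof of Lemma 4.2

Consider two distinct symbols with probabilities $p,p'$ in an i.i.d. sequence, and let $U,U'$ be their first positions. For integers $0\le u\le v$,
$$\mathbb P[U>u,\,U'>v]=(1-p-p')^u(1-p')^{v-u}\le\mathbb P[U>u]\,\mathbb P[U'>v]. \tag{1}$$
The inequality holds for $u>v$ by symmetry.

Now condition on $\mathcal F_{\sigma'}$, and let $(x,a)$ and $(x',a')$ be the recorded pairs. If they are equal, the first probe has finished, so $Z$ is constant.

Otherwise, $Z$ is a constant plus a nonnegative combination of indicators $\mathbf 1[U>u]$, where $U$ is the first position of $a$ among the future symbols emitted at $x$. The same description holds for $Z'$. If $x\ne x'$, the two sequences are independent. If $x=x'$, then $a\ne a'$ and (1) applies term by term. ∎

### A.3 Proof of Theorem 4.3

Fix a level and suppress $\ell$ in $n,B,w,\delta,c$. Let $\sigma_1<\dots<\sigma_n$ be the launch times. Let $Z^i$ and $R^i$ be the score and duration that probe $i$ would have if it were never discarded. Write $h_\ell$ for the mean score of a probe launched from $\pi$.

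The time $\sigma_i-w$ is a stopping time, and it is at least $\sigma_{i-1}$. Given $\mathcal F_{\sigma_i-w}$, the next state is known and $X_{\sigma_i}$ lies $w-1$ steps beyond it. The conditional law of $X_{\sigma_i}$ is therefore within $\delta$ of $\pi$. Theorem 4.1 gives
$$\mathbb P[R^i>B]\le \frac cB+\delta\le2\delta,\qquad \mathbb E\min\{R^i,B\}\le c+\delta B\le3c. \tag{2}$$
Since $y^2\le e^y$ for $y\ge0$, the score has second moment at most $4$ and mean at most $2$ from every launch state.

**Error.** Put $\phi_i:=\mathbb E[Z^i\mid\mathcal F_{\sigma_i}]$ and $\psi_i:=\mathbb E[Z^i\mid\mathcal F_{\sigma_i-w}]$. Then
$$Z^i\mathbf 1[R^i\le B]-h_\ell=(Z^i-\phi_i)+(\phi_i-\psi_i)+(\psi_i-h_\ell)-Z^i\mathbf 1[R^i>B].$$
We bound the average over $i$ of each term in $L^1$.

1. For $i<j$, Lemma 4.2 gives $\mathbb E[(Z^i-\phi_i)(Z^j-\phi_j)]=\mathbb E\,\mathrm{Cov}(Z^i,Z^j\mid\mathcal F_{\sigma_j})\le0$. The first average is thus at most $2/\sqrt n\le2\varepsilon_\ell$.
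2. The terms $\phi_i-\psi_i$ are martingale differences, so the second average is also at most $2\varepsilon_\ell$.
3. The total variation bound gives $|\psi_i-h_\ell|\le2\delta\le2\varepsilon_\ell$.
4. Using $Z^i\le\log(1/\delta)+\delta e^{Z^i}$ and (2), the last term has mean at most $2\delta\log(1/\delta)+4\delta\le8\varepsilon_\ell$.

With rounding, the level has expected absolute error at most $15\varepsilon_\ell$. The sum over levels is at most $\varepsilon/20$.

**Length.** A decision that postpones a launch finds $W$ active probes. Probe $i$ is active at no more than $1+\min\{R^i,B\}/w$ decisions. The number of postponements is therefore at most
$$\frac1W\sum_{i=1}^n\left(1+\frac{\min\{R^i,B\}}w\right).$$
The level ends within $B$ steps of its last launch. By (2), its expected length is at most
$$2wn+\frac{3cn}W+B. \tag{3}$$

Put $r=1+L-\ell$. Then
$$c\le8Sk\,2^{-r},\qquad n=O(r^4/\varepsilon^2),\qquad B=O\big(cr^2\log(r/\varepsilon)/\varepsilon\big),\qquad w=O(1+\tau\log(k/\varepsilon)).$$
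Summing (3) over $1\le r\le L+1$ gives the bound in the theorem. Stop the algorithm at ten times that sum. By Markov's inequality, the probability of an overrun or an error above $\varepsilon$ is at most $1/10+1/20$.

Each probe stores a pair, a loop count and an age. A score can be computed by rounding each of its at most $B$ terms to accuracy $\varepsilon_\ell/B$. Every stored number thus fits in $O(1)$ words. ∎

### A.4 Proof of Theorem 4.4

Put $\ell_0:=L-\lceil\log_2L\rceil$ and $\ell_1:=\lceil\log_2(20k/\varepsilon)\rceil$. Theorem 4.1 reads
$$h=\sum_{j\ge1}\frac1j\sum_ap_a(1-p_a)^j.$$
The terms with $j\ge2^{\ell_1}$ sum to at most $k2^{-\ell_1}\le\varepsilon/20$, and we drop them.

For $\ell<\ell_0$, run level $\ell$ of Algorithm 1 with $W=1$. By (3), it uses $O(2^\ell/\varepsilon_\ell^2)$ samples in expectation. These levels together cost $O(k\log^4(2L)/(L\varepsilon^2))$.

For $\ell_0\le\ell<\ell_1$, put $g=2^\ell$. We estimate the terms with $g\le j<2g$ by repeating the following run.

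**One run.** Identify the alphabet with a subset of $\mathbb Z_q$, where $q\in[k,2k]$ is prime. Draw $\alpha\ne0$ and $\beta$ uniformly from $\mathbb Z_q$, and watch the symbols in
$$\Lambda:=\{\alpha i+\beta:0\le i<L\}.$$
Read $2g$ fresh samples. Let $F_a$ be the number of samples before the first occurrence of $a$, and set
$$Y_a:=\begin{cases}1/F_a&\text{if }g\le F_a<2g,\\0&\text{otherwise,}\end{cases}\qquad U:=\frac qL\sum_{a\in\Lambda}Y_a.$$
Computing $U$ takes $O(1)$ words: the seed $(\alpha,\beta)$, a clock, an accumulator, and $L$ bits that mark the watched symbols already seen.

Each symbol is watched with probability $L/q$, and $\mathbb P[F_a=j]=p_a(1-p_a)^j$. So $U$ is unbiased for the required sum.

**Variance.** Two distinct symbols are both watched with probability $L(L-1)/(q(q-1))\le(L/q)^2$. At most $\min\{g,k\}$ of the $Y_a$ are nonzero. Hence
$$\mathrm{Var}(U\mid\text{samples})\le\frac qL\sum_aY_a^2\le\frac{q\min\{g,k\}}{Lg^2}.$$
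Next, write $Y_a=u(F_a)-v(F_a)$, where
$$u(j)=\frac{\mathbf 1[j<2g]}{\max\{j,g\}},\qquad v(j)=\frac{\mathbf 1[j<g]}g.$$
Both functions are nonincreasing. By (1), the variables $u(F_a)$ are pairwise nonpositively correlated, and so are the $v(F_a)$. Therefore
$$\mathrm{Var}\Big(\sum_aY_a\Big)\le2\,\mathbb E\sum_au(F_a)^2+2\,\mathbb E\sum_av(F_a)^2\le\frac{6\min\{g,k\}}{g^2}.$$
The law of total variance gives $\mathrm{Var}\,U\le V_\ell:=8k\min\{g,k\}/(Lg^2)$.

**Cost.** Average $\lceil V_\ell/\varepsilon_\ell^2\rceil$ independent runs. The expected error is at most $2\varepsilon_\ell$, including rounding. The number of samples is at most
$$2g+\frac{16k\min\{1,k/g\}}{L\varepsilon_\ell^2}.$$
Summing over $\ell_0\le\ell<\ell_1$ gives $O(k/\varepsilon+k\log^5(2L)/(L\varepsilon^2))$.

The total expected error is at most $\varepsilon/20+15\sum_{\ell\ge0}\varepsilon_\ell<\varepsilon/8$. We conclude by Markov's inequality, as in A.3. ∎

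### A.5 Proof of Lemma 4.5

We first record a one-coordinate inequality. Let $u,v$ be random signs with $|\mathbb Eu|\le\gamma$ and $\mathrm{corr}(u,v)^2\le\gamma^2$. Suppose that $Y$ is independent of $v$ given $u$. Then
$$\begin{aligned}
I(Y;v)&\le\frac{\mathrm{Var}(\mathbb E[v\mid Y])}{\mathrm{Var}\,v}&&\triangleright\ \mathrm{KL}\le\chi^2\\
&=\mathrm{corr}(u,v)^2\,\frac{\mathrm{Var}(\mathbb E[u\mid Y])}{\mathrm{Var}\,u}&&\triangleright\ \mathbb E[v\mid u]\text{ is affine}\\
&\le\eta\, I(Y;u),\qquad\eta:=\frac{2\gamma^2}{1-\gamma^2}.&&\triangleright\text{ Pinsker's inequality}
\end{aligned}\tag{4}$$
The conclusion is trivial if $v$ is constant.

The divergence in the lemma equals
$$I(M';z\mid M)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(M'\mid M)\,\|\,Q(\cdot\mid M)\big).$$
Since $s$ is uniform, data processing bounds the second term by $I(M;s)$.

Put $V_i:=(z_{<i},s_{>i})$ and define
$$a_1:=\sum_iI(M;z_i\mid V_i),\qquad b_1:=\sum_iI(M;s_i\mid V_i),$$
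$$a_2:=\sum_iI(M';s_i\mid M,V_i),\qquad b_2:=\sum_iI(M';z_i\mid M,V_i).$$
Then
$$\begin{aligned}
I(M';z\mid M)&\le\sum_iI(M',s_{>i};z_i\mid M,z_{<i})&&\triangleright\text{ chain rule}\\
&=b_2+\sum_iI(s_{>i};z_i\mid M,z_{<i})\\
&=b_2+\sum_iI(z_{<i};s_i\mid M,s_{>i})&&\triangleright\text{ Csiszár sum identity}\\
&=b_2+b_1-I(M;s).&&\triangleright\ s_i\text{ is independent of }V_i
\end{aligned}$$
It remains to bound $b_1+b_2$.

Given $V_i$, the sign $z_i$ is uniform, and $M$ is independent of $s_i$ given $z_i$. So (4) gives $b_1\le\eta a_1$.

Next condition on $(M,V_i)$. Write $\mu$ for the conditional mean of $z_i$ and $\kappa=\mathbb E\xi_i$. The sign $s_i$ has mean $\kappa\mu$. Unless $z_i$ is constant, its squared correlation with $s_i$ is
$$\frac{\kappa^2(1-\mu^2)}{1-\kappa^2\mu^2}\le\gamma^2.$$
Once $s_i$ is also given, $M'$ depends only on $\xi_{<i}$, so it is independent of $z_i$. Thus (4) gives $b_2\le\eta a_2$.

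Finally, we have
$$I(M;z_i\mid V_i)-I(M;s_i\mid V_i)=I(M;z_{\le i},s_{>i})-I(M;z_{<i},s_{\ge i}).$$
These differences telescope, as do their counterparts for $M'$ given $M$. Hence
$$a_1-b_1=I(M;z)-I(M;s)\le m\log2,$$
$$a_2-b_2=I(M';s\mid M)-I(M';z\mid M)\le m\log2.$$
It follows that
$$b_1+b_2\le\frac{2\eta\, m\log2}{1-\eta}=\frac{4\gamma^2m\log2}{1-3\gamma^2}\le4\gamma^2m.\qquad∎$$

### A.6 Proof of Theorem 4.6

Set
$$d:=\lfloor k/2\rfloor,\qquad N:=\lceil2\log_2(k/\varepsilon)\rceil+10,\qquad\theta:=\frac1{2N},\qquad\gamma:=20N^2\varepsilon.$$

**Step 0: the bound without memory limits.** We use the following consequence of Theorem 1 of Wu and Yang (2016). For $k\ge2$ and $\varepsilon$ below an absolute constant, an entropy estimator with worst-case mean squared error at most $2\varepsilon^2$ needs $\Omega(k/(\varepsilon\log k))$ samples.

Clip our estimator to $[0,\log k]$ and take the median of $O(N)$ independent runs. This attains that mean squared error, so
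$$T=\Omega\left(\frac{k}{\varepsilon N^2}\right)=\Omega(k/\gamma). \tag{5}$$

The theorem asserts that $T=\Omega(k/(m\gamma^2))$. If $\gamma>1/4$, this follows from (5). Assume now that $\gamma\le1/4$, and put $K:=\lceil T/d\rceil$. Since (5) gives $T=\Omega(d)$, it suffices to rule out
$$K\gamma^2m\le1/100. \tag{6}$$
Suppose that (6) holds. Pad the stream to $K$ blocks of $d$ samples each, letting the estimator ignore the extra samples.

**Step 1: three processes.** For $z\in\{\pm1\}^d$, define a distribution on $\{1,\dots,d\}\times\{\pm1\}$ by
$$p_{z,\theta}(i,b):=\frac{1+\theta z_ib}{2d}.$$
Draw $z$ uniformly, and consider the following laws for the stream.

- Under $\mathbb P_0$, the samples are i.i.d. from $p_{z,(1-\gamma)\theta}$.
- Under $\mathbb P_1$, the samples are i.i.d. from $p_{z,\theta}$.
- Under $\mathbb P_*$, each block draws a fresh $\tilde z$ by flipping each coordinate of $z$ independently with probability $\gamma/2$. The samples of that block are i.i.d. from $p_{\tilde z,\theta}$.

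The entropy of $p_{z,\theta}$ is $\log(2d)-\sum_{j\ge1}\theta^{2j}/(2j(2j-1))$, whatever $z$ is. The entropies under $\mathbb P_0$ and $\mathbb P_1$ therefore differ by at least $\theta^2\gamma/2>2\varepsilon$. A successful estimator must have output laws at total variation distance at least $1/3$.

We show that, for every fixed $\omega$, the laws of the final memory state are within $1/4$. Averaging over $\omega$ then gives a contradiction.

Call a block *crowded* if some index occurs in it more than $N$ times. The indices are i.i.d. uniform in all three processes, so a block is crowded with probability at most
$$d\binom d{N+1}d^{-(N+1)}\le\zeta:=d\,2^{-N}.$$
By (6) we have $K\le\varepsilon^{-2}$, and hence $Kd\zeta\le2^{-10}$.

Let $y$ be a vector of at most $N$ independent signs, each with mean $\theta u$, where $u\in\{\pm1\}$. Its probability can be written as
$$\mu(y)\big(1+u\,\rho(y)\big),\qquad\rho(y):=\tanh\Big(\mathrm{artanh}(\theta)\sum_jy_j\Big), \tag{7}$$
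where $\mu$ is its law under a uniform $u$. The function $\mu$ is even and $\rho$ is odd. By convexity, $N\,\mathrm{artanh}(\theta)\le\mathrm{artanh}(1/2)$, so $|\rho|\le1/2$. If $u$ is first flipped with probability $\gamma/2$, the probability of $y$ becomes
$$\mu(y)\big(1+(1-\gamma)u\,\rho(y)\big). \tag{8}$$

**Step 2: comparing $\mathbb P_*$ with $\mathbb P_0$, one sample at a time.** Let $\Delta_t$ be the KL divergence of the law of $(z,M_t)$ under $\mathbb P_*$ from its law under $\mathbb P_0$. Let $\tilde z$ belong to the block containing time $t$, and put $e_i:=\tilde z_i-(1-\gamma)z_i$.

Under both processes, the next index is uniform and independent of the past. Data processing, the chain rule and $\mathrm{KL}\le\chi^2$ give
$$\Delta_t-\Delta_{t-1}\le\frac{\theta^2}{1-\theta^2}\cdot\frac1d\sum_{i=1}^d\mathbb E_*\Big[\big(\mathbb E_*[e_i\mid z,M_{t-1}]\big)^2\Big]. \tag{9}$$

Let $\mathcal C$ consist of $z$ and all indices before time $t$. Define
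$$D_i:=\mathbb E_*[e_i\mid\mathcal C,\text{ all signs before time }t].$$
Given $\mathcal C$, the variable $D_i$ depends only on the signs seen at index $i$ in the current block. The $D_i$ are thus conditionally independent with mean zero. Since $M_{t-1}$ is a function of the past samples,
$$\mathbb E_*[e_i\mid\mathcal C,M_{t-1}]=\mathbb E_*[D_i\mid\mathcal C,M_{t-1}].$$

Fix a value of $\mathcal C$ for which no index has yet occurred more than $N$ times in the current block. By (7) and (8), the posterior probability that coordinate $i$ was flipped is
$$\frac\gamma2\cdot\frac{1-z_i\rho(y)}{1+(1-\gamma)z_i\rho(y)}\in\Big[0,\frac{3\gamma}2\Big],$$
where $y$ lists the signs seen so far at index $i$ in the block. So $|D_i|\le2\gamma$. Conditionally on this value of $\mathcal C$,
$$\begin{aligned}
\sum_i\mathbb E_*\big[(\mathbb E_*[D_i\mid M_{t-1}])^2\big]&\le8\gamma^2\sum_iI(D_i;M_{t-1})&&\triangleright\text{ Pinsker's inequality}\\
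&\le8\gamma^2I(D_1,\dots,D_d;M_{t-1})&&\triangleright\text{ independence}\\
&\le8\gamma^2m\log2.
\end{aligned}$$
The other values of $\mathcal C$ have total probability at most $\zeta$, and for them the sum is at most $4d$.

By Jensen's inequality, conditioning on $\mathcal C$ in place of $z$ can only increase the right side of (9). Summing over $t\le Kd$ and using $\theta^2/(1-\theta^2)\le1/3$, we obtain
$$\Delta_{Kd}\le2K\gamma^2m+2Kd\zeta\le0.022. \tag{10}$$

**Step 3: comparing $\mathbb P_1$ with $\mathbb P_*$, one block at a time.** Fix the whole index sequence, and suppose that no block is crowded. Given $z$, the blocks are independent under both processes.

By the chain rule, the divergence between the laws of $(z,M_{Kd})$ is at most the sum over blocks of
$$\mathbb E_1\,\mathrm{KL}\big(\mathbb P_1(M'\in\cdot\mid z,M)\,\big\|\,\mathbb P_*(M'\in\cdot\mid z,M)\big). \tag{11}$$
Here $M$ and $M'$ are the memory states before and after the block.

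For each index $i$ that occurs in the block, let $y_i$ be its vector of signs. Given $(z,M)$, these vectors are independent. Their laws are (7) under $\mathbb P_1$ and (8) under $\mathbb P_*$, with $u=z_i$.

From each pair $\{y,-y\}$, choose a representative $c$ with $\rho(c)\ge0$. Write $y_i=s_ic_i$ with $s_i\in\{\pm1\}$, and put $\rho_i=\rho(c_i)$. Under both processes, $c_i$ has law $2\mu$ and is independent of $(z,M)$. Given $c_i$ and $(z,M)$, the sign $s_iz_i$ has mean $\rho_i$ under $\mathbb P_1$ and mean $(1-\gamma)\rho_i$ under $\mathbb P_*$.

We can therefore generate $s_i$ as follows. With probability $\lambda_i:=(1-\gamma)\rho_i$, set $s_i=z_i$. Otherwise call $i$ *free* and set $s_i=z_i\xi_i$, where $\xi_i$ is a fresh sign. Under $\mathbb P_*$ this sign has mean zero. Under $\mathbb P_1$ it has mean
$$\frac{\gamma\rho_i}{1-\lambda_i}\le\gamma.$$

Let $\Xi$ consist of all the $c_i$, the set of free indices, and the coordinates of $z$ outside that set. Its law given $(z,M)$ is the same in both processes. By convexity, conditioning on $\Xi$ can only increase (11).

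Given $\Xi$, the free coordinates of $z$ are uniform, the $\xi_i$ are independent of $(z,M)$, and $M'$ is a function of $M$ and the free $s_i$. Under $\mathbb P_*$, those $s_i$ are uniform and independent of $(z,M)$. Lemma 4.5 now bounds (11) by $4\gamma^2m$. The sum over blocks is at most
$$4K\gamma^2m\le0.04. \tag{12}$$

**Step 4: conclusion.** Apply Pinsker's inequality to (10) and (12), and add the probability that some block is crowded. The laws of the final memory state under $\mathbb P_0$ and $\mathbb P_1$ are at total variation distance at most
$$\sqrt{0.011}+\sqrt{0.02}+2^{-10}<1/4.$$
This is the required contradiction. ∎

### A.7 Proof of Theorem 4.7

For the upper bound, apply Theorem 4.3 with $k=S$ and $W=\Theta(m/\log(S\tau/\varepsilon))$. One extra word holds the previous state. We prove the lower bound term by term.

**The terms in $S$.** Let $s=\lfloor(S-1)/2\rfloor$, and let $p$ be any distribution on pairs $(x,y)\in\{1,\dots,s\}^2$. Build a chain with a hub and two layers of $s$ states:

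- From the hub, stay with probability $1/2$. Otherwise move to a first-layer state $x$ drawn from the first marginal of $p$.
- From $x$, move to a second-layer state $y\sim p(\cdot\mid x)$.
- From $y$, return to the hub.

Delete the unreachable states, which leaves an irreducible chain. From any state, it is at the hub two steps later with probability at least $1/4$. Since $(3/4)^5<1/4$, Assumption 3.1 holds for every $\tau\ge10$.

The hub has stationary mass $1/2$ and each layer has mass $1/4$. Hence
$$h=\tfrac12\log2+\tfrac14H(p).$$

The loops at the hub are independent. Each can be simulated from one fair coin and one sample of $p$, with the sample ignored in a self-loop. Put the coins in $\omega$. The time in the simulated chain is then a function of $\omega$ and the sample number, so the simulation needs no extra memory.

An $m$-bit estimator of $h$ from $T$ steps thus gives an $m$-bit estimator of $H(p)$, with accuracy $4\varepsilon$, from at most $T$ samples. Theorem 4.6 and (5), with $k=s^2$, give
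$$T=\widetilde\Omega\left(\frac{S^2}{m\varepsilon^2}+\frac{S^2}\varepsilon\right).$$

**The term in $\tau$.** Take three states, divided into the groups $\{0\}$ and $\{1,2\}$. At each step, redraw the group with probability $\lambda=2/\tau$, choosing $\{1,2\}$ with probability $u$. Then pick a uniform state within the current group.

After $t\ge1$ steps, the distance to stationarity is at most $(1-\lambda)^t$, so Assumption 3.1 holds. With $H_2$ the binary entropy function,
$$h=u\log2+(1-u)H_2(\lambda u)+uH_2(\lambda(1-u)).$$
The sum of the last two terms is unchanged when $u$ is replaced by $1-u$. The choices $u=1/2\pm2\varepsilon$ therefore have entropy rates that differ by $4\varepsilon\log2>2\varepsilon$.

From any state, the KL divergence between the two transition laws is that between Bernoulli laws with parameters $\lambda(1/2\pm2\varepsilon)$, which is $O(\lambda\varepsilon^2)$. Start both chains at $0$. The chain rule and Pinsker's inequality give $T=\Omega(\tau/\varepsilon^2)$. ∎

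### A.8 Proof of Corollary 4.8

A constant number of words is $O(\log(k/\varepsilon))$ bits. Theorems 4.6 and 4.4 give
$$\Omega\left(\frac1{\log^5(k/\varepsilon)}\right)\le\frac{\varepsilon^2\,T^*(k,\varepsilon)}k\le O\left(\frac1{\sqrt{\log k}}+\varepsilon\right).$$
If $\log k\le\log^{O(1)}(1/\varepsilon)$, the left inequality is the conjectured bound.

Conversely, suppose that the middle quantity is at least $\log^{-c}(1/\varepsilon)$ for some constant $c$. As $\varepsilon\to0$, the term $\varepsilon$ on the right becomes negligible, and we obtain $\log k=O(\log^{2c}(1/\varepsilon))$. ∎
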